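\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\rms}[1]{\left\lVert #1\right\rVert_{\mathrm{rms}}}
\newcommand{\lin}[1]{\left\langle #1\right\rangle}
\newcommand{\SNR}{\mathbf{SNR}}
\newcommand{\sDP}{\sigma_{\mathrm{DP}}}
\newcommand{\sSGD}{\sigma_{\mathrm{SGD}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\done}{\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{A}

\title{DOPPLER Revisited: A Short Proof of the Convergence Bound\\ and the Limits of Its Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private (DP) optimizers pay for privacy with gradient noise. The DOPPLER method of Zhang, Bu, Hong and Razaviyayn passes the noisy gradients through a low-pass filter, and its main theorem bounds the gradient norm in terms of a signal-to-noise ratio (SNR). We give a short proof of that bound, with the original constants and step-size range. For the update analyzed in the original proof, it covers every horizon. With bias correction, it covers every horizon that exceeds the filter order by at least two, and a counterexample shows that this proviso cannot be dropped. The proof is short because, under Gaussian noise, the theorem's hypotheses force either the objective to be constant or the filter to be inactive. Imposing the auto-correlation hypothesis only in expectation removes this degeneracy, but then the bound is false by an arbitrarily large factor. We therefore also prove a corrected bound that needs no auto-correlation hypothesis. Its leading noise term is sharp and is the same for every filter.
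\end{abstract}

\section{Introduction}
Private training with DP stochastic gradient descent (DPSGD) adds Gaussian noise to every update~\citep{abadi}. Since processing the released gradients costs no further privacy, it is natural to try to remove some of this noise afterwards. \citet{doppler} propose to do so with a linear low-pass filter, and report improved accuracy on several tasks.

Their main theoretical result (Theorem~2 of the arXiv version, whose numbering we use) has the form of the usual non-convex SGD bound, with the noise term divided by the SNR of the filter. Its proof expands the filter by a $z$-transform and partial fractions, and then estimates the mean and variance of the filtered direction. That estimate treats the current gradient as uncorrelated with past noise, which it is not. The proof also leaves out the algorithm's bias correction. It is thus desirable to have an argument that 1) is elementary, 2) respects the dependence between iterates and noise, and 3) makes clear what the bound says about filtering. Our \textbf{contributions} are the following.

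\begin{itemize}[leftmargin=12pt]
\item {\bf A short proof:} We prove the bound by one observation on the support of the iterates, followed by the descent inequality of plain SGD (Theorem~\ref{thm:main}). The whole proof is Appendix~\ref{app:main}, and it uses none of our other results. It also shows that the hypotheses exclude every non-trivial use of the filter.
\item {\bf Limits of the statement:} We make explicit two provisos: the DP noise is non-zero, and a bias-corrected run is not too short. The statement is false if either is dropped (Section~\ref{sec:examples}). It is also false if the auto-correlation hypothesis is read in expectation (Theorem~\ref{thm:false}).
\item {\bf A corrected bound:} We give a guarantee for every stable unit-gain filter, with or without bias correction, that does not use this hypothesis (Theorem~\ref{thm:repair}).
\end{itemize}

\section{Preliminaries}
We first recall the setting of \citet{doppler} and then review the closest prior work.

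\subsection{Notations \& assumptions}
The objective is $F(x)=\frac1N\sum_{i=1}^N f(x;\xi_i)$ on $\R^d$, with $F^\star=\inf F>-\infty$. The initial point $x_0$ is fixed, and $\Delta=F(x_0)-F^\star$.

\begin{assumption}[Smoothness]
$\nabla F$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Bounded Variance]
For all $x$ and a uniform sample $\xi$, $\E\norm{\nabla f(x;\xi)-\nabla F(x)}^2\le\sSGD^2$.
\end{assumption}
\begin{assumption}[Bounded Gradient]
For all $x$ and $i$, $\norm{\nabla f(x;\xi_i)}\le G$.
\end{assumption}
A1 gives the standard inequality
\begin{equation}\label{eq:smooth}
F(x-u)\le F(x)-\lin{\nabla F(x),u}+\tfrac L2\norm{u}^2.
\end{equation}

\subsection{DPSGD with a low-pass filter}
Step $t$ draws a uniform minibatch $\cB_t$ of size $B$ and a vector $w_t\sim\mathcal N(0,\sDP^2I_d)$, all draws being independent. Throughout, the clipping threshold satisfies $C\ge G$. Clipping is then inactive, and the private gradient is $g_t=\frac1B\sum_{\xi\in\cB_t}\nabla f(x_t;\xi)+w_t$. Write $h_t=\nabla F(x_t)$, and let $\E_t$ denote expectation given the draws before step $t$. By A2,
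\begin{equation}\label{eq:moments}
\E_tg_t=h_t,\qquad \E_t\norm{g_t}^2\le\norm{h_t}^2+\sigma^2,\qquad\text{where }\sigma^2:=d\sDP^2+\sSGD^2/B.
\end{equation}

A filter of order $n=\max\{n_a,n_b\}$, started from zero, outputs
\[
m_t=-\sum_{j=1}^{n_a}a_jm_{t-j}+\sum_{j=0}^{n_b}b_jg_{t-j}=\sum_{\tau=0}^t\kappa_\tau g_{t-\tau}.
\]
Comparing coefficients, its impulse response satisfies
\begin{equation}\label{eq:kappa}
\kappa_\tau=b_\tau-\sum_{j=1}^{n_a}a_j\kappa_{\tau-j}\qquad(\kappa_\tau=0\text{ for }\tau<0,\quad b_\tau=0\text{ for }\tau>n_b).
\end{equation}
As in \citet[Appendix~A.2]{doppler}, filters are stable, so $\kappa_\tau$ decays geometrically, and have unit gain, so $\sum_{\tau\ge0}\kappa_\tau=1$. The bias-correction factor is $K_t=\sum_{\tau\le t}\kappa_\tau$. It must be non-zero for the algorithm to be defined; in particular $\kappa_0\ne0$. With step size $\eta>0$, the update is
\[
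x_{t+1}=x_t-\eta\,m_t/D_t.
\]
We treat two choices of $D_t$. The \emph{corrected update} $D_t=K_t$ is Algorithm~2 of \citet{doppler}. The \emph{plain update} $D_t=1$ is the one their proof analyzes.

\subsection{Related work}
{\bf Filters in DP optimization:} \citet{xu} combine the filter with per-sample momentum. They use the same partial-fraction expansion and a variant of the auto-correlation hypothesis, and their bound has additional bias terms. \citet{disk} analyze a Kalman-type filter that evaluates gradients at two points per step. We make no claim about the theorems of these two papers. We know of no other proof of the DOPPLER bound, and of no earlier account of its degeneracy.

{\bf SGD and momentum:} The last step of our main proof is the classical argument of \citet{gl}. Theorem~\ref{thm:repair} adapts to general filters the auxiliary-sequence analysis of stochastic momentum by \citet{yll}, who credit the sequence to \citet{gfj}; see also \citet{mania}. \citet{yys} and \citet{wang} show that momentum with a small step size behaves like SGD. Theorem~\ref{thm:false} is an instance of that phenomenon, and its proof uses their idea of comparing the two methods.

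\section{A full-support perspective}\label{sec:idea}
The SNR bound rests on one further hypothesis.

\begin{assumption}[Gradient auto-correlation]
There are real constants $c_\tau$ and $c_{-\tau}\ge0$, with $c_0=\frac12$, such that almost surely
\begin{equation}\label{eq:a4}
\lin{h_t,h_{t-\tau}}\ge c_\tau\norm{h_t}^2+c_{-\tau}\norm{h_{t-\tau}}^2,\qquad 0\le\tau\le t<T.
\end{equation}
\end{assumption}
As in the original, \eqref{eq:a4} contains no expectation. The constants are non-random, since they determine both the step size and the value of the bound. We write {\bf A4$'$} for the weaker hypothesis obtained by taking expectations on both sides of \eqref{eq:a4}.

{\bf The gap in the original argument:} To bring in A4, \citet[Appendix~B]{doppler} replace $\E\lin{h_t,g_{t-\tau}}$ by $\E\lin{h_t,h_{t-\tau}}$. For $\tau\ge1$ this is not justified, because $x_t$ depends on $w_{t-\tau}$. For example, $F(x)=x^2/2$ and the plain update give $\E[h_1w_0]=-\eta\kappa_0\sDP^2$. The omitted terms have the same order in $\eta$ as the noise term of the final bound.

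{\bf Our route:} Although A4 looks like a condition on one trajectory, Gaussian noise can carry the iterates anywhere. So A4 constrains the gradients at \emph{all} pairs of points. A function that is bounded below has points of arbitrarily small gradient. Placing $x_t$ at such points sends the left side of \eqref{eq:a4} to zero while leaving $c_{-\tau}\norm{h_{t-\tau}}^2$ unchanged, so that term must vanish. This removes the lagged terms from the analysis altogether.

\section{Theoretical analysis}
\subsection{Convergence analysis}
Define
\[
s_t=\sum_{\tau=0}^tc_\tau\kappa_\tau,\qquad S_T=\sum_{t<T}s_t,\qquad Q_T=\sum_{t<T}\sum_{\tau=0}^t\kappa_\tau^2,\qquad \SNR=\frac{S_T}{Q_T},\qquad P(t)=\frac{s_t}{S_T}.
\]
Statements involving $\E_{t\sim P}$ presuppose that $P$ is a probability distribution, and this expectation also averages over the algorithm's draws. The step-size condition is
\begin{equation}\label{eq:step}
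0<\eta\le\frac{2c_{-\tau}}{L\kappa_\tau}\qquad\text{for all }0\le\tau<T\text{ with }\kappa_\tau\ne0.
\end{equation}

\begin{theorem}[Convergence; the bound of \citealp{doppler}]\label{thm:main}
Assume A1--A4, $C\ge G$, $\sDP>0$ and \eqref{eq:step}. For the plain update with any $T\ge1$, and for the corrected update with any $T\ge n+2$,
\begin{equation}\label{eq:main}
\E_{t\sim P}\norm{\nabla F(x_t)}^2\le\frac{F(x_0)-F^\star}{\eta S_T}+\frac{\eta L}{2\,\SNR}\left(d\sDP^2+\frac{\sSGD^2}{B}\right).
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the proof, which is unchanged if the constants $c_{\pm\tau}$, $\tau\ge1$, may depend on $t$. It shows that when $T\ge n+2$, \emph{the hypotheses can hold only if $F$ is constant or the filter is the identity}. So \eqref{eq:main} is true, but gives no evidence that filtering reduces noise.

For a guarantee that does apply to non-trivial filters, put $\Gamma^2=G^2+d\sDP^2$ and
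\[
\rho=\sum_{j\ge0}|1-K_j|+\Big(\sum_{\tau\ge0}|\kappa_\tau|\Big)\sum_{j\ge0}\left|1-D_j^{-1}\right|.
\]
This constant is finite because $K_j\to1$ geometrically. It is $0$ for DPSGD, and $\beta/(1-\beta)$ for the plain update with momentum $\kappa_\tau=(1-\beta)\beta^\tau$.

\begin{theorem}[Corrected bound]\label{thm:repair}
Assume A1--A3 and $C\ge G$. For either update, all $T\ge1$ and all $\eta,\theta>0$,
\begin{equation}\label{eq:repair}
\Big(1-\theta-\frac{\eta L}2\Big)\frac1T\sum_{t<T}\E\norm{h_t}^2\le\frac{\Delta}{\eta T}+\frac{\eta L\sigma^2}{2}+\frac{(\eta L\rho\Gamma)^2}{4\theta}.
\end{equation}
If moreover A4$'$ holds, all $\kappa_\tau\ge0$, and $\eta\le\kappa_0/(2L)$, then
\begin{equation}\label{eq:repair2}
\E_{t\sim P}\norm{h_t}^2\le\frac{\Delta}{\eta S_T}+\frac{T}{S_T}\left(\frac{\eta L\sigma^2}{2}+\frac{(\eta L\rho\Gamma)^2}{\kappa_0}\right).
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:repair}. Up to a term of order $\eta^2$, \eqref{eq:repair2} is \eqref{eq:main} with $Q_T$ replaced by $T$ in the definition of the SNR.

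\subsection{Privacy-utility trade-off}
The filter sees only the released gradients, so the privacy accounting is that of DPSGD. Take the usual calibration $\sDP^2=\nu G^2T\ln(1/\delta)/(N\epsilon)^2$, with $C=G$ and $\nu$ a constant~\citep{abadi}. Fix the filter and a problem with $\Delta>0$, and choose $\eta=\sqrt{2\Delta/(LT\sigma^2)}$ and $\theta=T^{-1/2}$. Then $\eta=\cO(1/T)$ and $\Gamma^2=\cO(T)$, so the last term of \eqref{eq:repair} is $\cO(T^{-1/2})$. The other two terms sum to $\sqrt{2L\Delta\sigma^2/T}$. Hence
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\norm{h_t}^2\le\frac{G\sqrt{2\nu dL\Delta\ln(1/\delta)}}{N\epsilon}.
\]
This is the DPSGD rate. It needs no auto-correlation hypothesis and has no SNR factor.

\subsection{Impact of the low-pass filter}
One might hope that \eqref{eq:main} survives under A4$'$, which does admit non-trivial examples. It does not, even up to a constant factor or for very small step sizes.

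\begin{theorem}[Failure in expectation]\label{thm:false}
Let $\kappa_0=\dots=\kappa_{k-1}=1/k$ be the moving average of length $k$, and use either update. For every sufficiently small $\eta$, and every $T$ sufficiently large in terms of $k$ and $\eta$, there is a convex problem with $d=L=\sDP=1$ that satisfies A1--A3, A4$'$ and \eqref{eq:step}, and for which the left side of \eqref{eq:main} exceeds $k/5$ times the right side.
\end{theorem}
The proof is in Appendix~\ref{app:false}. It also shows that, for every fixed filter, the coefficient $\frac12$ of $\eta L\sigma^2$ in \eqref{eq:repair} cannot be lowered.

\section{Counterexamples to the unrestricted statement}\label{sec:examples}
The original theorem does not list the provisos $\sDP>0$ and $T\ge n+2$. Neither can be dropped. Both examples below use the corrected update, with $d=N=B=L=G=1$, $\sSGD=0$ and $x_0=0$.

{\bf No DP noise:} Let $\sDP=0$, $F(x)=\sin x$, $\kappa_\tau=0.1\cdot0.9^\tau$ and $\eta=2\pi$. By induction, $x_t=-2\pi t$ and $h_t=1$. So A4 holds with $c_{\pm\tau}=\frac12$, and \eqref{eq:step} reads $\eta\le10$. The left side of \eqref{eq:main} is $1$. Since $S_T\ge T/20$, the right side is at most $10/(\pi T)$, which is less than $1$ for all $T\ge4$.

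{\bf A run with $T=n+1$:} Let $F(x)=1-\cos x$, $n_a=0$, $b_0=b_1=\frac12$, $T=2$, $\eta=2$ and $\sDP^2=\frac1{32}$. As $h_0=0$, A4 and \eqref{eq:step} hold with $c_1=0$ and $c_{-1}=\frac12$. Here $\Delta=0$, $P$ is uniform, $\SNR=\frac23$ and $x_1=-2w_0$. The right side of \eqref{eq:main} is $\frac6{128}$, while the left side is $\frac12\E\sin^2(2w_0)=\frac14(1-e^{-1/4})\ge\frac7{128}$.

\section{Conclusion and discussion}
The DOPPLER bound follows from the full support of Gaussian noise and the descent inequality for SGD. The same argument shows that its hypotheses leave no room for an active filter, and the version in expectation is false. What holds for general filters is a bound whose leading noise term equals that of DPSGD.

{\bf Limitations:} We prove \eqref{eq:main} only under the provisos of Theorem~\ref{thm:main}, and we do not establish the noise reduction it was meant to express. Theorem~\ref{thm:false} concerns a fixed filter, small steps and inactive clipping. It does not rule out gains from large steps, active clipping or adaptive optimizers, and it does not contradict the experiments of \citet{doppler}.

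\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We may assume that $F$ is not constant, as otherwise the left side of \eqref{eq:main} is zero. By \eqref{eq:step}, every $\tau<T$ with $\kappa_\tau\ne0$ has $\kappa_\tau>0$ and $c_{-\tau}>0$, and $\gamma:=\eta\kappa_0$ lies in $(0,1/L]$. Also $\inf\norm{\nabla F}=0$, since \eqref{eq:smooth} with $u=\nabla F(x)/L$ gives $\norm{\nabla F(x)}^2\le2L(F(x)-F^\star)$.

{\bf Step 1: the lagged terms drop out.} Given $\cB_t$ and all earlier draws, $x_{t+1}$ is a non-degenerate Gaussian. So $(x_1,\dots,x_{T-1})$ lies in any non-empty open set with positive probability. The set on which \eqref{eq:a4} fails is open and has probability zero, so it is empty. That is, \eqref{eq:a4} holds for \emph{all} values of $x_1,\dots,x_{T-1}$.

Suppose $\kappa_\tau\ne0$ with $1\le\tau\le T-1$. In \eqref{eq:a4}, take $t=T-1$ and move $x_{T-1}$ so that $h_{T-1}\to0$. Since $c_{-\tau}>0$, this gives $\nabla F(x_{T-1-\tau})=0$. If $\tau<T-1$, the point $x_{T-1-\tau}$ is arbitrary and $F$ would be constant. So $\tau=T-1$ and $h_0=0$. Now \eqref{eq:a4} says $c_\tau\norm{\nabla F(x)}^2\le0$ for all $x$, so $c_\tau\le0$. We conclude that
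\begin{equation}\label{eq:collapse}
\kappa_1=\dots=\kappa_{T-2}=0\qquad\text{and}\qquad s_t\le\kappa_0/2\quad\text{for all }t<T.
\end{equation}
If $T\ge n+2$, then \eqref{eq:kappa} and \eqref{eq:collapse} give $\kappa_\tau=0$ for all $\tau\ge1$. Unit gain then gives $K_t=1$, so the corrected and plain updates coincide. Thus in both cases of the theorem, $x_{t+1}=x_t-\gamma g_t$ for $t\le T-2$.

{\bf Step 2: descent.} By \eqref{eq:smooth}, \eqref{eq:moments} and $\gamma L\le1$,
\begin{equation}\label{eq:descent}
\frac\gamma2\E\norm{h_t}^2\le\E F(x_t)-\E F(x_t-\gamma g_t)+\frac{L\gamma^2\sigma^2}2,\qquad t<T.
\end{equation}
Therefore
\[
\sum_{t<T}s_t\E\norm{h_t}^2
\stackrel{(a)}{\le}\frac1\eta\sum_{t<T}\frac\gamma2\E\norm{h_t}^2
\stackrel{(b)}{\le}\frac\Delta\eta+\frac{\eta L\sigma^2}2\,T\kappa_0^2
\le\frac\Delta\eta+\frac{\eta L\sigma^2}2\,Q_T,
\]
where $(a)$ is \eqref{eq:collapse}, and $(b)$ telescopes \eqref{eq:descent} and uses $F\ge F^\star$ in the last term. Dividing by $S_T$ gives \eqref{eq:main}. \done

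\section{Proof of Theorem~\ref{thm:repair}}\label{app:repair}
Write $\rms{X}=(\E\norm{X}^2)^{1/2}$. Let $z_t=x_0-\eta\sum_{j<t}g_j$ and $e_t=x_t-z_t$. Since $\sum_{j<t}m_j=\sum_{j<t}K_{t-1-j}\,g_j$, we have
\[
e_t=\eta\sum_{j<t}(1-K_{t-1-j})\,g_j+\eta\sum_{j<t}(1-D_j^{-1})\,m_j.
\]
So $e_0=0$, and the triangle inequality gives
\begin{equation}\label{eq:track}
\rms{e_t}\le\eta\rho\max_{j<t}\rms{g_j}.
\end{equation}
By A3, $\rms{g_j}\le\Gamma$. Hence
\begin{align*}
\E F(z_{t+1})-\E F(z_t)
&\stackrel{(a)}{\le}-\eta\E\lin{\nabla F(z_t),h_t}+\frac{L\eta^2}2\left(\E\norm{h_t}^2+\sigma^2\right)\\
&\stackrel{(b)}{\le}-\eta\Big(1-\theta-\frac{\eta L}2\Big)\E\norm{h_t}^2+\frac{\eta(\eta L\rho\Gamma)^2}{4\theta}+\frac{L\eta^2\sigma^2}2.
\end{align*}
Here $(a)$ uses \eqref{eq:smooth} and \eqref{eq:moments}, which applies because $z_t$ is determined before step $t$. Step $(b)$ uses \eqref{eq:track} and
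\[
\lin{\nabla F(z_t),h_t}\ge\norm{h_t}^2-L\norm{e_t}\norm{h_t}\ge(1-\theta)\norm{h_t}^2-\frac{L^2\norm{e_t}^2}{4\theta}.
\]
Summing over $t<T$ and dividing by $\eta T$ proves \eqref{eq:repair}.

For \eqref{eq:repair2}, let $H=\sum_{t<T}\E\norm{h_t}^2$. For $1\le\tau<T$, A4$'$ and Cauchy--Schwarz give
\[
c_\tau\sum_{t=\tau}^{T-1}\E\norm{h_t}^2\le\sum_{t=\tau}^{T-1}\E\lin{h_t,h_{t-\tau}}\le H.
\]
Multiply by $\kappa_\tau\ge0$, sum over $\tau$, and add the term $\tau=0$:
\[
\sum_{t<T}s_t\E\norm{h_t}^2\le\frac{\kappa_0}2H+(1-\kappa_0)H=\Big(1-\frac{\kappa_0}2\Big)H.
\]
Now apply \eqref{eq:repair} with $\theta=\kappa_0/4$, for which $1-\theta-\eta L/2\ge1-\kappa_0/2$, and divide by $S_T$. \done

\section{Proof of Theorem~\ref{thm:false}}\label{app:false}
Let $d=L=\sDP=1$, and let all samples have the same loss, so that $\sSGD=0$ and $N$ is arbitrary. We first use $F(x)=x^2/2$ without clipping, and restore A3 at the end.

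{\bf Step 1: comparison with DPSGD.} Fix any filter. Let $\eta<1$, $v=\eta/(2-\eta)$ and $x_0=y_0=\sqrt v$, and define $y_{t+1}=(1-\eta)y_t-\eta w_t$. Since $(1-\eta)^2v+\eta^2=v$, we have $\E[y_ty_{t-\tau}]=(1-\eta)^\tau v$ for all $0\le\tau\le t$. With $z_t,e_t$ as in Appendix~\ref{app:repair} and $g_t=x_t+w_t$,
\[
z_{t+1}-y_{t+1}=(1-\eta)(z_t-y_t)-\eta e_t,\qquad\text{so}\qquad\rms{x_t-y_t}\le2\max_{j\le t}\rms{e_j}.
\]
Take $\eta$ so small that $\sqrt v+4\eta\rho\le1$. If $\rms{x_j}\le1$ for all $j<t$, then $\rms{g_j}\le2$ for these $j$. Inequality \eqref{eq:track}, which does not use A3, then gives $\rms{x_t-y_t}\le4\eta\rho$, and so $\rms{x_t}\le1$. By induction both bounds hold for all $t$. Consequently, uniformly in $0\le\tau\le t$,
\begin{equation}\label{eq:cov}
\E[x_tx_{t-\tau}]=v\left((1-\eta)^\tau+\cO(\sqrt\eta)\right).
\end{equation}
In particular $\E h_t^2=(1+\cO(\sqrt\eta))\,\eta/2$, whatever the filter.

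{\bf Step 2: the hypotheses hold and the bound fails.} Take the moving average of length $k$. For small $\eta$, \eqref{eq:cov} gives
\[
0.9v\le\E h_t^2\le1.1v,\qquad
\E[h_th_{t-\tau}]\ge\begin{cases}0.9v,&1\le\tau<k,\\-0.1v,&\tau\ge k.\end{cases}
\]
For $\tau\ge1$ set $c_{-\tau}=\frac14$, with $c_\tau=\frac12$ if $\tau<k$ and $c_\tau=-1$ otherwise. Then A4$'$ is an identity at $\tau=0$. It holds strictly at every $\tau\ge1$, because $\frac34\cdot1.1<0.9$ and $-0.9+\frac14\cdot1.1<-0.1$. Condition \eqref{eq:step} holds for $\eta\le\frac12$.

With these constants $s_t=K_t/2$ and $\sum_{\tau\le t}\kappa_\tau^2=K_t/k$. So $\SNR=k/2$ and $S_T\ge T/(2k)$. The right side of \eqref{eq:main} equals $v/(2\eta S_T)+\eta/k$, which is at most $2\eta/k$ for large $T$. The left side is at least $0.9v\ge0.45\eta$, which is strictly more than $k/5$ times $2\eta/k$.

{\bf Step 3: bounded gradients.} Fix $\eta$ and $T$. For $G\ge1$, replace $F$ by the Huber function, equal to $x^2/2$ for $|x|\le G$ and to $G|x|-G^2/2$ otherwise. It is convex, satisfies A1--A3 with $L=1$, and has the same $\Delta$. For each realization of the noise, the iterates and gradients up to time $T$ agree with the quadratic ones once $G$ is large. Since $|F'(x)|\le|x|$, they are bounded by a multiple of $1+\sum_{j<T}|w_j|$ that does not depend on $G$. By dominated convergence, each $\E[h_th_{t-\tau}]$ tends to its quadratic value as $G\to\infty$. The finitely many strict inequalities of Step~2 therefore persist for large $G$. \done

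\end{document}
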